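# The degrees of freedom of bare simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bare simulation obtains the constrained minimum of a divergence from the decay of a hitting probability as the number $n$ of simulated weights grows. We ask whether $n$ acts, already at finite values, as an exact inverse temperature, and for how many degrees of freedom. This is possible only for infinitely divisible weights with completely monotone jumps. For one-sided jumps we determine the least number of degrees of freedom, which can be any real number between 1 and 4. For the power divergence of order $\gamma$ it is $\max\{1,2/(1-\gamma)\}$ if $\gamma\le 1/2$ or $\gamma\ge2$; for $1/2<\gamma\le1$ no such representation exists. As a consequence, bare-simulation approximations can be made to decrease monotonically, for arbitrary constraint sets. We also find exactly which Tweedie likelihood-ratio statistics are stochastically smaller than their chi-square limit at every sample size. Finally, for constraints on $d$ moments we prove a bound in which the dimension of the ambient space does not appear.

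## I. Introduction

Broniatowski & Stummer [1], [2] compute $\inf_{\mathbf Q\in\boldsymbol\Omega}D(\mathbf Q)$, for a divergence $D$ and a set $\boldsymbol\Omega\subset\mathbb R^K$, by *bare simulation* (BS). The method has three steps. The divergence generator $\varphi$ is written as the Cramér transform of a law $\zeta$. Then $n$ independent weights, drawn from $\zeta$ or its exponential tilts, are summed in $K$ blocks to give a vector $\boldsymbol\xi_n$. Finally, the minimum is read off as $-\lim\frac1n\log\Pi[\boldsymbol\xi_n\in\boldsymbol\Omega]$. In [2], a general objective $\Phi$ is reached by inserting the factor $\exp(n(D-\Phi)(\boldsymbol\xi_n))$.

In that factor $n$ is an inverse temperature, whereas in $\boldsymbol\xi_n$ it is a sample size. The two roles agree in the limit. We ask whether they agree exactly: is $\boldsymbol\xi_n$ an observable of one fixed system at temperature $1/n$, and how small can that system be? A positive answer relates the simulations at different $n$, on which the limit theorems are silent.

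The closest earlier work is the following.

- *Special laws.* Representations by a gamma variable and independent noise go back to Box & Muller [3] for the normal law, to Kanter [4] and Chambers et al. [5] for stable laws, and to Michael et al. [6] for the inverse Gaussian law. Further gamma factorizations of stable laws are studied by Jedidi & Simon [7] and Hasebe et al. [8]; we claim no priority for identities concerning individual stable laws.
- *Classes of laws.* Completely monotone jumps were studied by Rogers [9] and Kwaśnicki [10]. For a subordinator with such jumps and transition density $p_t$, Burridge et al. [11, Propositions 1, 2] deduce from Kendall's identity that $p_t(t)/t$ is completely monotone, and that $p_t(t)$ is so in Thorin's class. In our terms these are the cases of four and of two degrees of freedom. Their proofs rest on Pick-function criteria particular to these two values.
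- *Likelihood ratios.* The $1/n$ correction to the chi-square limit is classical, see e.g. Cordeiro et al. [12]. Finite-sample comparisons are given by Harremoës [13] for several exponential families, and by Agrawal [14] for the multinomial law, with a gamma bound whose shape grows with $K$.

We pursue three goals:

- (G1) to find the exact, generally fractional, number of degrees of freedom of a generator;
- (G2) to derive monotone BS approximations and a finite-sample Wilks inequality;
- (G3) to replace $K$ by the number of moments that define $\boldsymbol\Omega$.

Section II makes the question precise. Sections III, IV and V treat (G1), (G2) and (G3), respectively. The proofs are collected in Appendix A.

## II. Thermal divergence generators

Let $\zeta$ be a non-degenerate law on $\mathbb R$ whose cumulant generating function $\Lambda$ is finite near $0$, and let
$$\varphi(x):=\sup_{w\in\mathbb R}\,(wx-\Lambda(w)).$$
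This is the representability condition of [2]; the normalization to mean $1$ made there plays no role here. We write $\overline W_n$ for the mean of $n$ independent variables with law $\zeta$, and $G_\kappa$ for a gamma variable with shape $\kappa$ and rate $1$.

**Definition 1.** The generator $\varphi$ (or the law $\zeta$) is *thermal* if there is a measure $\rho$ on $\mathbb R\times[0,\infty[$ such that, for all large integers $n$ and all Borel sets $B$,
$$\Pi[\overline W_n\in B]=\frac1{c(n)}\int 1_B(x)\,e^{-n\lambda}\,\rho(dx,d\lambda),\qquad c(n):=\int e^{-n\lambda}d\rho\in\,]0,\infty[. \tag{1}$$
It is thermal *of order* $\kappa>0$ if this is possible with $c(n)=n^{-\kappa}$. The least admissible value of $2\kappa$ is its *number of degrees of freedom*.

**Remark 2.** By disintegration, order $\kappa$ means that
$$\overline W_n\overset d=T(G_\kappa/n,\,U), \tag{2}$$
where $U$ is independent of $G_\kappa$, and neither $U$ nor the function $T$ depends on $n$. Since $2G_\kappa\sim\chi^2_{2\kappa}$, the variable $G_\kappa/n$ is the energy of $2\kappa$ quadratic degrees of freedom at temperature $1/n$.

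## III. The number of degrees of freedom

**Definition 3.** For $0<\kappa\le2$, we write $\zeta\in\mathcal C_\kappa$ if $\zeta$ is infinitely divisible and its Lévy measure has a density $\ell$ such that $y^{2-\kappa}\ell(y)$ and $y^{2-\kappa}\ell(-y)$ are completely monotone on $]0,\infty[$. A Gaussian component is allowed. The jumps are *one-sided* if $\ell$ vanishes on one of the two half-lines.

These classes increase with $\kappa$. The class $\mathcal C_1$ is Thorin's, and $\mathcal C_2$ is that of Rogers. Our main result is the following.

**Theorem 4.**

(a) If $\varphi$ is thermal, then $\zeta\in\mathcal C_2$.

(b) If $\varphi$ is thermal of order $\kappa\le2$, then $\kappa\ge1/2$ and $\zeta\in\mathcal C_\kappa$.

(c) Conversely, if $1/2\le\kappa\le2$ and $\zeta\in\mathcal C_\kappa$ has one-sided jumps, then $\varphi$ is thermal of order $\kappa$.

Part (c) rests on the next assertion, according to which functional inversion preserves generalized Stieltjes transforms of fractional order. We denote the open upper half-plane by $\mathbb H$ and use principal powers.

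**Proposition 5.** Let $a\in\,]-\frac12,1[\,\setminus\{0\}$ and
$$L(w):=\frac1a\sum_{j=1}^J m_j(\theta_j-w)^{-a},\qquad m_j,\theta_j>0. \tag{3}$$
For $s>0$ and $\lambda\in\mathbb H$, the equation $z=\lambda+sL(z)$ has exactly one solution $z_s(\lambda)\in\mathbb H$, and
$$z_s''(\lambda)=\int(\theta-\lambda)^{-a-2}\,\mu_s(d\theta)$$
for a finite positive measure $\mu_s$ on $\mathbb R$, weakly continuous in $s$. If $z_s$ continues analytically with real values to $]-\infty,\lambda_1[$, then $\mu_s$ vanishes there.

Both results are proved in Appendix A.

**Remark 6.** (a) Infinite divisibility is a conclusion in Theorem 4(a), and nothing is assumed about the form of $c(n)$.

(b) We do not know whether Theorem 4(c) extends to two-sided jumps throughout $1/2\le\kappa\le2$.

**Example 7.** Consider the power generators $\widetilde c\,\varphi_\gamma$ of [2], with $\widetilde c>0$, $\varphi_\gamma''(x)=x^{\gamma-2}$ for $x>0$, and $\gamma\notin\,]1,2[$. Their weights have the Tweedie laws with variance function $x^{2-\gamma}/\widetilde c$ (cf. Jørgensen [15]). These are normal for $\gamma=2$ and scaled Poisson for $\gamma=1$. Otherwise the jumps are one-sided, with
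$$\ell(y)\propto |y|^{\frac1{1-\gamma}-2}\exp\big(-\widetilde c\,|y|/|1-\gamma|\big),$$
so that $\zeta\in\mathcal C_\kappa$ if and only if $\kappa\ge1/(1-\gamma)$.

The Bregman exponential generator of [2] has one-sided jumps with $\ell(y)\propto y^{-2}e^{-\theta|y|}$ for some $\theta>0$. No lattice law belongs to $\mathcal C_2$. Theorem 4 therefore gives Table 1.

| Generator | Degrees of freedom |
|---|---|
| $\gamma\le-1$ (including Neyman's chi-square) | $1$ |
| $-1\le\gamma\le1/2$ | $2/(1-\gamma)$ |
| reverse Kullback–Leibler, $\gamma=0$ | $2$ |
| Hellinger, $\gamma=1/2$ | $4$ |
| $1/2<\gamma\le1$ (including Kullback–Leibler) | not thermal |
| $\gamma\ge2$ (including Pearson's chi-square) | $1$ |
| Bregman exponential | $1$ |
| Jensen–Shannon | not thermal |

**Table 1.** Exact numbers of degrees of freedom.

## IV. Finite-step bare simulation of scaled Bregman distances

We recall the set-up of [2, Section IV]. Fix a probability vector $\mathbf P$ with positive components. Let $\mathbf Q^{**}$ be given by $q_k^{**}=p_k\Lambda'(\tau_k)$, with each $\tau_k$ in the interior of the domain of $\Lambda$. The tilted law $e^{\tau_kx-\Lambda(\tau_k)}\zeta(dx)$ has Cramér transform $\varphi_k(x)=\varphi(x)-\tau_kx+\Lambda(\tau_k)$, and the scaled Bregman distance is
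$$D(\mathbf Q):=D^{SBD}_{\varphi,\mathbf P}(\mathbf Q,\mathbf Q^{**})=\sum_{k=1}^Kp_k\,\varphi_k(q_k/p_k).$$
When all $\tau_k=0$, this is the $\varphi$-divergence $D_\varphi(\mathbf Q,\mathbf P)$. Put $D(\boldsymbol\Omega):=\inf_{\boldsymbol\Omega}D$.

For infinitely divisible $\zeta$, let $X^{(k)}$ be independent Lévy processes having the tilted laws at time $1$, and set
$$\boldsymbol\xi_n:=\tfrac1n\big(X^{(1)}_{np_1},\dots,X^{(K)}_{np_K}\big),\qquad n\in\,]0,\infty[.$$
This is the BS vector of [2] whenever all $np_k$ are integers.

**Theorem 8.** Let $\varphi$ be thermal of order $\kappa$, let $\overline F$ be the survival function of $\chi^2_{2\kappa K}$, and let $\boldsymbol\Omega\subset\mathbb R^K$ be any Borel set.

(a) For every $n>0$, the variable $2nD(\boldsymbol\xi_n)$ is stochastically at most $\chi^2_{2\kappa K}$.

(b) The quantity
$$\widehat D_n:=\frac1{2n}\,\overline F^{\,-1}\big(\Pi[\boldsymbol\xi_n\in\boldsymbol\Omega]\big)$$
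is non-increasing in $n$ and at least $D(\boldsymbol\Omega)$. It converges to $D(\boldsymbol\Omega)$ if $D$ has the same finite infimum on the interior and on the closure of $\boldsymbol\Omega$.

(c) Let $\Phi$ be Borel and bounded below on $\boldsymbol\Omega$. Suppose that
$$Z_n:=\mathbb E\big[e^{n(D-\Phi)(\boldsymbol\xi_n)}1_{\boldsymbol\Omega}(\boldsymbol\xi_n)\big]$$
is positive and finite for $n\ge n_1$. Then
$$\widehat\Phi_n:=\log(Z_n/Z_{n+1})+\kappa K\log(1+1/n),\qquad n\ge n_1,$$
is non-increasing, is at least $\inf_{\boldsymbol\Omega}\Phi$, and converges to $-\lim\frac1n\log Z_n$.

**Remark 9.** (a) The last limit is the one identified with $\inf_{\boldsymbol\Omega}\Phi$ in [2, Section V].

(b) For $\boldsymbol\Omega$ in the simplex, the self-normalized BS vector hits $\boldsymbol\Omega$ exactly when $\boldsymbol\xi_n$ hits $\bigcup_{m\ne0}m\boldsymbol\Omega$. Applied to this cone, Theorem 8(b) gives monotone upper bounds for the minimum of the inner-minimization distance of [2, Section VII].

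The quantity $2n\varphi(\overline W_n)$ is the likelihood-ratio statistic for testing $\zeta$ within its natural exponential family. With one degree of freedom, its limit law is a bound at every sample size.

**Corollary 10.** Let $\varphi=\widetilde c\,\varphi_\gamma$ with $\gamma\notin\,]1,2[$. Then
$$\Pi[2n\varphi(\overline W_n)\ge x]\le\Pi[\chi_1^2\ge x]\quad\text{for all }n\in\mathbb N,\ x\ge0$$
holds if and only if $\gamma\le-1$ or $\gamma\ge2$, that is, for Tweedie powers $p\ge3$ or $p\le0$.

Equality holds in the familiar cases $\gamma=-1$ and $\gamma=2$. Theorem 8 and Corollary 10 are proved in Appendix A.

## V. Bare simulation under moment constraints

The bounds of Theorem 8 deteriorate as $K$ grows. In semiparametric models, however, membership in $\boldsymbol\Omega$ often depends on only a few moments. Their number can then replace $K$, even for two-sided jumps.

**Theorem 11.** Let $\zeta\in\mathcal C_1$ and $\boldsymbol\Omega=\{\mathbf Q:A\mathbf Q\in B\}$, where $A:\mathbb R^K\to\mathbb R^d$ is linear and $B$ is any Borel set. Put $\nu:=5d/4$. For all real $0<m<n$,
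$$\Pi[\boldsymbol\xi_n\in\boldsymbol\Omega]\le\Big(\frac nm\Big)^{\nu}e^{-(n-m)D(\boldsymbol\Omega)}\;\Pi[\boldsymbol\xi_m\in\boldsymbol\Omega]. \tag{4}$$
In particular, if $\nu\le nD(\boldsymbol\Omega)<\infty$, then
$$\Pi[\boldsymbol\xi_n\in\boldsymbol\Omega]\le\Big(\frac{e\,nD(\boldsymbol\Omega)}{\nu}\Big)^{\nu}e^{-nD(\boldsymbol\Omega)}. \tag{5}$$
In this generality, (4) fails for every exponent $\nu<d$.

The proof is given in Appendix A.

**Remark 12.** (a) The theorem covers $\gamma\le0$, $\gamma\ge2$, and the Bregman exponential and generalized Laplace generators of [2]. The exponent does not depend on $K$, $\mathbf P$, $A$ or the shape of $B$. For the self-normalized vector, add the total mass as one more moment.

(b) Inequality (4) resembles the parabolic Harnack inequality of Li & Yau [16]. We do not know whether it holds with $\nu=d$.

## Appendix A. Proofs

**Proof of Theorem 4(a).** Let (1) hold for $n\ge n_0$. Shift $\lambda$ so that its support starts at $0$. Then $t^{-1}\log c(t)\to0$ as $t\to\infty$.

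For $y>0$ put $A_y(t):=\int e^{iyx-t\lambda}d\rho$. Both $A_y$ and $c$ are holomorphic and bounded by $c(n_0)$ for $\operatorname{Re}t>n_0$. Since $\Lambda$ is holomorphic near $0$, the function $A_y(t)-c(t)e^{t\Lambda(iy/t)}$ is bounded and holomorphic in some right half-plane. It vanishes at all large integers, hence identically by Blaschke's condition. With $N(\tau):=\tau\Lambda(i/\tau)$, this says that
$$A_y(y\tau)=c(y\tau)\,e^{yN(\tau)} \tag{6}$$
for large $\operatorname{Re}\tau$.

Thus $yN'$ is the logarithmic derivative of a function meromorphic in $\operatorname{Re}\tau>n_0/y$. Letting $y$ grow, we continue $N'$ meromorphically to $\operatorname{Re}\tau>0$. Any pole is simple and has its residue in $y^{-1}\mathbb Z$ for every large real $y$, so there are no poles. Hence $N$ continues holomorphically to $\operatorname{Re}\tau>0$, and (6) holds whenever $y\operatorname{Re}\tau>n_0$.

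Suppose that $\operatorname{Re}N\ge\delta>0$ on a small closed disc. Choose a half-plane $\operatorname{Re}\tau>\tau_0>0$ containing the disc and the point $1$. For large $y$, the subharmonic function $y^{-1}\log|c(y\tau)/c(n_0)|$ is non-positive on this half-plane and, by (6), at most $-\delta$ on the disc. By the two-constants theorem, its value at $1$ stays below a negative constant. This contradicts $y^{-1}\log c(y)\to0$.

Therefore $\operatorname{Re}N\le0$. Equivalently, $\Lambda(w)/w$ continues to $\mathbb H$ with non-negative imaginary part, which is Rogers' condition (cf. [10, Theorem 3.3]). As this function is real and analytic near $0$, its Nevanlinna representation gives
$$\Lambda(w)=\Lambda'(0)w+\sigma w^2+\int\frac{w^2}{\theta(\theta-w)}\,\pi(d\theta).$$
Here $\sigma\ge0$, and $\pi$ is a positive measure that vanishes near $0$ and integrates $\theta^{-2}$. For $\theta>0$ the integrand equals $\int_0^\infty(e^{wy}-1-wy)\theta e^{-\theta y}dy$, and negative $\theta$ are treated symmetrically. So $\Lambda$ agrees near $0$ with the cumulant generating function of a law in $\mathcal C_2$, and that law is $\zeta$. $\blacksquare$

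**Proof of Theorem 4(b).** Let $X$ be the Lévy process of $\zeta$. With $c(t)=t^{-\kappa}$, both sides of (6) are holomorphic for $\operatorname{Re}\tau>0$. Hence, for Borel $f\ge0$,
$$\mathbb Ef(X_t/t)=t^\kappa\int f(x)e^{-t\lambda}d\rho\qquad\text{for all }t>0. \tag{7}$$

Take $f\ge0$ continuous with compact support in $\mathbb R\setminus\{0\}$. By (7), the function $t\mapsto t^{-\kappa}h^{-1}\mathbb Ef(X_{ht}/t)$ is completely monotone for every $h>0$. As $h\downarrow0$ it converges to $t^{2-\kappa}\int f(x)\ell(tx)\,dx$. Complete monotonicity is preserved by pointwise limits, so letting $f$ approach a point mass at $\pm1$ gives $\zeta\in\mathcal C_\kappa$.

Next, if $\Lambda(\tau)<\infty$, then (7) gives
$$\int e^{-t(\lambda-\tau x+\Lambda(\tau))}d\rho=t^{-\kappa}\qquad(t>0).$$
Letting $t\to\infty$ shows that $\lambda-\tau x+\Lambda(\tau)\ge0$ almost everywhere. Using this quantity as the new energy, we see that *every exponential tilt of $\zeta$ has a representation (7) with the same $\kappa$*. Taking countably many $\tau$, we also get
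$$\varphi(x)\le\lambda\qquad\rho\text{-almost everywhere}. \tag{8}$$
Thus $\mathbb E[n\varphi(\overline W_n)]\le\kappa$. By the central limit theorem, $n\varphi(\overline W_n)$ converges in law to $G_{1/2}$. Fatou's lemma gives $\kappa\ge1/2$. $\blacksquare$

The derivation of (7), (8) and the tilting property did not use $\kappa\le2$.

**Proof of Proposition 5.** We apply a maximum principle to a fractional derivative of a solution of Burgers' equation. The use of Burgers' equation for Laplace exponents is known from coagulation theory, see e.g. Menon & Pego [17].

Put $g_\theta(w):=(\theta-w)^{-a}/a$, which maps $\mathbb H$ into $\mathbb H$ for real $\theta$. Let $M:=\sum_jm_j$ and $\eta:=\min\{1,1+a\}$. Note that $a+\eta>0$.

*Step 1: the flow.* For $\lambda\in\mathbb H$, $s\ge0$ and all large $R$, the map $w\mapsto\lambda+sL(w)$ sends $\{\operatorname{Im}w>\frac12\operatorname{Im}\lambda,\ |w|<R\}$ into a compact subset of itself. By the Schwarz lemma it has exactly one fixed point $z_s(\lambda)$ in $\mathbb H$, and $|sL'|<1$ there. By the implicit function theorem, $\Psi_s:=L\circ z_s$ is smooth in $s$, holomorphic in $\lambda$, and satisfies
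$$\partial_s\Psi_s=\Psi_s\Psi_s'. \tag{9}$$

Fix $s_1>0$. For large $|w|$, the function $L$ continues to the sector $-\pi/2<\arg w<3\pi/2$. For large $|\lambda|$ with $-\pi/4<\arg\lambda<5\pi/4$, the map above is a contraction of the disc $|w-\lambda|\le|\lambda|/2$. When $\lambda\in\mathbb H$, iteration from $\lambda$ shows that its fixed point is $z_s(\lambda)$. Hence, uniformly in $s\le s_1$,
$$\Psi_s(\lambda)=\frac Ma(-\lambda)^{-a}\big(1+O(|\lambda|^{-\eta})\big). \tag{10}$$
By Cauchy's estimates, (10) may be differentiated on $\overline{\mathbb H}$. Moreover, $\Psi_s$ is real far out on the negative axis.

*Step 2: a fractional derivative.* Let $h$ be holomorphic on $\mathbb H$, with $h''(\lambda)=O((\operatorname{Im}\lambda)^{-a-2})$ for large $\operatorname{Im}\lambda$. Put
$$\mathcal Ih(\lambda):=-\int_0^{i\infty}h''(\lambda+w)(-w)^a\,dw .$$
If $h''=(\theta-\lambda)^{-b}$ with $b\ge a+2$, turning the ray to the left gives
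$$\mathcal Ih=\mathrm B(a+1,b-a-1)\,(\theta-\lambda)^{a+1-b}, \tag{11}$$
where $\mathrm B$ is the beta function. In particular, $\mathcal Ig_\theta=1/(\theta-\lambda)$.

Furthermore, $\mathcal Ih=0$ implies $h''=0$. Indeed, differentiate, replace $\lambda$ by $\lambda+ir'$, and integrate against $(r')^{-a}dr'$. This gives $\int_0^\infty h'''(\lambda+ir)\,r\,dr=0$. Integration by parts gives $\int_0^\infty h''(\lambda+ir)\,dr=0$, and one more differentiation gives $h''=0$.

Put $S_s:=\mathcal I\Psi_s$. We claim that $\operatorname{Im}S_s>0$ on $\mathbb H$. This is clear for $S_0=\sum_jm_j/(\theta_j-\lambda)$.

*Step 3: positivity near infinity.* Since $|\lambda+ir|\ge(|\lambda|+r)/\sqrt2$ on $\overline{\mathbb H}$, formulas (9)–(11) give, uniformly in $s\le s_1$,
$$S_s=-\frac M\lambda+O(|\lambda|^{-1-\eta}),\qquad S_s'\sim\frac M{\lambda^2},\qquad\partial_sS_s\sim\frac Ca(-\lambda)^{-a-2},$$
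where $C=M^2(2a+1)(2a+2)\,\mathrm B(a+1,a+2)>0$.

Fix $\varepsilon>0$ and put $u_s(\theta):=\pi^{-1}\operatorname{Im}S_s(\theta+i\varepsilon)$. For large positive $\theta$ we have $\partial_su_s(\theta)>0$, because $\sin(\pi a)/a>0$; hence $u_s(\theta)>0$. For large negative $\theta$, turning the ray to the left shows that $S_s(\theta)$ is real. Hence
$$\pi u_s(\theta)=\int_0^\varepsilon\operatorname{Re}S_s'(\theta+iy)\,dy>0 .$$
Both conclusions are uniform in $s\le s_1$.

*Step 4: a first zero.* Suppose that $u_s(\theta)$ is not positive throughout $[0,s_1]\times\mathbb R$. By Step 3 and compactness, there is a first time $s>0$ at which $u_s$ has a zero $\theta_0$. Then
$$u_s\ge0,\qquad \partial_su_s(\theta_0)\le0. \tag{12}$$
Write $u(\theta):=u_s(\theta_0+\theta)$ and $\Psi(w):=\Psi_s(\theta_0+i\varepsilon+w)$. We have $u=O(\theta^2)$ at $0$ and $u=O(|\theta|^{-1-\eta})$ at infinity.

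The Schwarz integral formula gives $\mathcal I\Psi(w)=\int u(\theta)(\theta-w)^{-1}d\theta$, and so $\int u=M$. By Step 2, the function $\Psi-\int g_\theta\,u(\theta)\,d\theta$ is affine. It tends to $0$ along the imaginary axis, by (10) and dominated convergence, since $a+\eta>0$. Thus
$$\Psi=\int g_\theta\,u(\theta)\,d\theta\quad\text{on }\mathbb H.$$
Inserting this in (9) yields
$$2\pi\,\partial_su_s(\theta_0)=\iint k(\theta,\theta')u(\theta)u(\theta')\,d\theta\,d\theta', \tag{13}$$
where
$$k(\theta,\theta'):=-\operatorname{Im}\int_0^{i\infty}(g_\theta g_{\theta'})'''(w)(-w)^a\,dw.$$

To justify Fubini's theorem here, put $B_j(r):=\int|\theta-ir|^{-a-j}u(\theta)\,d\theta$. For $r\le1$, the functions $B_0,B_1,B_2$ are bounded, and
$$B_3(r)\le r^{-a-1/2}\int|\theta|^{-5/2}u(\theta)\,d\theta.$$
For $r\ge1$ we have $B_j=O(r^{-a-j})$. Hence $(B_0B_3+B_1B_2)r^a$ is integrable.

*Step 5: the kernel is non-negative.* The integrand defining $k$ is $O(|w|^{-a-3})$, so the ray may be turned to either side. Let $b,c>0$.

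(i) For $k(b,c)$, turn it to the negative axis. The integrand is real there, so $k(b,c)=0$.

(ii) For $k(-b,-c)$, turn it to the positive axis. With $h(w):=((w+b)(w+c))^{-a}$,
$$k(-b,-c)=-\frac{\sin\pi a}{a^2}\int_0^\infty h'''(w)w^a\,dw .$$
If $a>0$, then $h$ is completely monotone, so $h'''<0$. If $-\frac12<a<0$, then $h$ is positive on $]0,\infty[$ and maps $\mathbb H$ into $\mathbb H$. It is therefore a complete Bernstein function [18, Theorem 6.2], and $h'''\ge0$. In both cases $k(-b,-c)\ge0$.

(iii) For $k(-b,c)$, turn the ray to the negative axis, passing above $-b$. The integrand is real to the left of $-b$. Hence, for small $\delta>0$,
$$k(-b,c)=\frac1{a^2}\operatorname{Im}\Big[e^{i\pi a}\int_{-b-\delta}^0\big((w+b)^{-a}(c-w)^{-a}\big)'''(-w)^a\,dw\Big].$$
With $(a)_j$ denoting the rising factorial, the expansion
$$(c-w)^{-a}=\sum_{j\ge0}\frac{(a)_j}{j!}\frac{(w+b)^j}{(b+c)^{a+j}}$$
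converges uniformly near the path. For non-integer real $\beta$,
$$\operatorname{Im}\Big[e^{-i\pi\beta}\int_{-b-\delta}^0(w+b)^\beta(-w)^a\,dw\Big]=-\sin(\pi\beta)\,\mathrm B(\beta+1,a+1)\,b^{\beta+a+1}.$$
This is immediate for $\beta>-1$ and follows in general by analyticity in $\beta$. Apply it with $\beta=j-a-3$. The terms $j=0,1$ vanish, since they contain the factor $1/\Gamma(j-1)$. We obtain
$$k(-b,c)=\frac{\sin\pi a}{a}\,\Gamma(1+a)\sum_{j\ge2}\frac{(a+1)_{j-1}\,\Gamma(j+1-a)}{j!\,(j-2)!}\,\frac{b^{j-2}}{(b+c)^{a+j}}>0 .$$

By Step 3, $u$ has positive mass on both half-lines. Thus (13) is strictly positive, contradicting (12). Since $\varepsilon$ and $s_1$ were arbitrary, $\operatorname{Im}S_s>0$ on $\mathbb H$ for all $s$.

*Step 6: conclusion.* As $S_s\sim-M/\lambda$, we have $S_s=\int(\theta-\lambda)^{-1}\pi_s(d\theta)$ for a positive measure $\pi_s$ of mass $M$. This measure is weakly continuous in $s$, because $S_s$ is continuous in $s$. Step 2 gives
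$$\Psi_s''=(1+a)\int(\theta-\lambda)^{-a-2}\pi_s(d\theta).$$
Since $z_s=\lambda+s\Psi_s$, we may take $\mu_s=s(1+a)\pi_s$.

If $z_s$ is real and analytic on $]-\infty,\lambda_1[$, then so is $S_s$, by turning the ray to the left. The last assertion follows by Stieltjes inversion. $\blacksquare$

**Proof of Theorem 4(c).** First let $X$ be the driftless subordinator with $\Lambda=L-L(0)$, where $L$ is as in (3) and $\kappa=1+a$. Its Lévy density is $y^{\kappa-2}\sum_jm_je^{-\theta_jy}/\Gamma(\kappa)$.

For $x,q>0$, let $\phi=\phi(x,q)$ be the positive root of $x\phi+\Lambda(-\phi)=q$. The first passage time $\sigma_y$ of $xt-X_t$ above $y>0$ satisfies $\mathbb Ee^{-q\sigma_y}=e^{-y\phi}$. Kendall's identity (see [11, Section 2]) states that
$$\Pi[\sigma_y\in dt]\,dy=\frac yt\,\Pi[xt-X_t\in dy]\,dt\qquad(t,y>0).$$
Integrating it against $e^{-qt}$ gives
$$\int_0^\infty e^{-qt}\,\mathbb E(x-X_t/t)_+\,dt=1/\phi.$$
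From $\partial_x\phi=-\phi\,\partial_q\phi$ we get $\partial_x^2(1/\phi)=-\partial_q^2\phi$. Hence, as measures on $x>0$,
$$\int_0^\infty e^{-qt}\,\Pi[X_t/t\in dx]\,dt=-\partial_q^2\phi(x,q)\,dx. \tag{14}$$

Now $z=-\phi$ solves $z=\lambda+sL(z)$ with $s=1/x$ and $\lambda=-(q+L(0))/x$. It is real-analytic in $\lambda<-L(0)/x$, with positive derivative. Its local continuation therefore maps nearby points of $\mathbb H$ into $\mathbb H$, and so coincides with $z_s$.

By Proposition 5, there are positive measures $\rho_x$ on $[0,\infty[$, measurable in $x$, such that
$$-\partial_q^2\phi(x,q)=\Gamma(\kappa+1)\int\frac{\rho_x(d\lambda)}{(q+\lambda)^{\kappa+1}}=\int_0^\infty e^{-qt}\,t^\kappa\!\int e^{-t\lambda}\rho_x(d\lambda)\,dt .$$
Compare this with (14), testing against continuous functions of compact support in $]0,\infty[$. Uniqueness of Laplace transforms and continuity in $t$ give (7) on $x>0$, with $\rho=dx\,\rho_x(d\lambda)$.

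The remaining mass $\Pi[X_t=0]$ is zero if $a<0$. If $a>0$, it equals
$$e^{-tL(0)}=\frac{t^\kappa}{\Gamma(\kappa)}\int_{L(0)}^\infty e^{-t\lambda}(\lambda-L(0))^{\kappa-1}d\lambda .$$
Thus (7) holds for $X$, and hence also after adding a drift or changing the sign.

Now let $\zeta\in\mathcal C_\kappa$ have, say, positive jumps, with $\frac12\le\kappa\le2$. Let $\sigma^2$ be its Gaussian variance. By Bernstein's theorem, its finite Kolmogorov measure $\sigma^2\delta_0+y^2\ell(y)dy$ is a mixture of gamma laws of shape $\kappa+1$, where $\delta_0$ corresponds to scale $0$.

Approximate the mixing measure by finitely supported measures on positive scales, and approximate $\kappa$ by $\kappa_j\in\,]\frac12,2[\,\setminus\{1\}$. Keeping the mean fixed, we obtain laws $\zeta_j\to\zeta$ of the kind just treated, with representing measures $\rho_j$.

The probability measures $e^{-\lambda}\rho_j$ have the marginals $\zeta_j$ and $\mathrm{law}(G_{\kappa_j})$, so they are tight. If $e^{-\lambda}\rho$ is a subsequential limit, then (7) passes to the limit for bounded continuous $f$ and all $t\ge1$. This is (1) with $c(n)=n^{-\kappa}$. $\blacksquare$

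**Proof of Theorem 8.** Apply (7) and (8) to each tilted law. With independent copies $G^{(k)}$ of $G_\kappa$, we can realize
$$\boldsymbol\xi_n=\Big(p_kT_k\big(G^{(k)}/(np_k),U_k\big)\Big)_{k\le K},\qquad nD(\boldsymbol\xi_n)\le G:=\sum_kG^{(k)}.$$
This proves (a). The proportions $G^{(k)}/G$ are independent of $G$. Hence $\boldsymbol\xi_n=\mathbf T(G/n,U)$, with $\mathbf T$ and $U$ as in (2).

For (b), part (a) gives $\widehat D_n\ge D(\boldsymbol\Omega)$. Fix $m<n$ and put
$$h(\lambda):=\Pi[\mathbf T(\lambda,U)\in\boldsymbol\Omega]-1_{\{\lambda\ge\widehat D_m\}}.$$
Then $\mathbb Eh(G/m)=0$. The function $h$ is non-negative to the left of $\widehat D_m$ and non-positive to the right. The density ratio of $G/n$ to $G/m$ is decreasing, so $\mathbb Eh(G/n)\ge0$, as in the Neyman–Pearson lemma. This says that $\widehat D_n\le\widehat D_m$.

Since $\log\overline F(x)\sim-x/2$, the limit of $\widehat D_n$ is $-\lim\frac1n\log\Pi[\boldsymbol\xi_n\in\boldsymbol\Omega]$. Under the stated condition, Cramér's theorem identifies it as $D(\boldsymbol\Omega)$.

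For (c), the same representation gives
$$n^{-\kappa K}Z_n=\mathbb E\int_0^\infty e^{-n(\lambda-D(\mathbf T)+\Phi(\mathbf T))}\,1_{\boldsymbol\Omega}(\mathbf T)\,\frac{\lambda^{\kappa K-1}}{\Gamma(\kappa K)}\,d\lambda,\qquad\mathbf T=\mathbf T(\lambda,U).$$
Because $D(\mathbf T)\le\lambda$, this is the Laplace transform of a positive measure on $[\inf_{\boldsymbol\Omega}\Phi,\infty[$. It is therefore log-convex. Its logarithmic decrements $\widehat\Phi_n$ decrease to the left endpoint of the support, which equals $-\lim\frac1n\log Z_n$. $\blacksquare$

**Proof of Corollary 10.** Sufficiency follows from Table 1 and Theorem 8(a).

For necessity, put $p:=2-\gamma$ and $m:=n\widetilde c$. The central moments of $\overline W_n$ of orders two, three and four are $m^{-1}$, $pm^{-2}$ and $3m^{-2}+O(m^{-3})$. The corresponding derivatives of $\varphi_\gamma$ at $1$ are $1$, $-p$ and $p(p+1)$.

Expand $\varphi_\gamma$ on the event $|\overline W_n-1|\le\frac12$, and use $\varphi_\gamma\ge0$ on its complement, whose probability is exponentially small. This gives
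$$\mathbb E[2n\varphi(\overline W_n)]\ge1+\frac{p(3-p)}{12m}+o(m^{-1}),$$
in agreement with the Bartlett correction [12]. For $-1<\gamma\le1$, the right-hand side eventually exceeds $\mathbb E\chi_1^2=1$. $\blacksquare$

**Proof of Theorem 11.** We integrate by parts in the jump sizes, a technique from the Malliavin calculus for jump processes (cf. Bichteler et al. [19]).

*Step 1: sums of gamma processes.* Let $\sigma$ be a finite measure with finite support in $\mathbb R^d$, and let $\ell(y):=e^{-y}/y$ for $y>0$. Let $Y_t$ be the sum of the jumps $y_iv_i$ up to time $t$, where the pairs $(y_i,v_i)$ arrive with Poisson intensity $\ell(y)dy\,\sigma(dv)$. We show that
$$t\mapsto t^{-\nu}\,\mathbb Ef(Y_t/t)\quad\text{is non-increasing} \tag{15}$$
for smooth, compactly supported $f\ge0$. Since $Y_{t_0t}/t_0$ is again a process of this kind, it suffices to consider the derivative at $t=1$. Write $Y:=Y_1$; sums over $i$ run over the jumps up to time $1$.

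Define
$$\mu(y):=\int_0^\infty\frac{e^{-r}}{y+r}\,dr,\qquad g:=y-y\mu,\qquad h:=y^2\mu,\qquad \delta:=1-y\mu .$$
With $\overline\ell(y):=\int_y^\infty\ell$, we have $\ell g=y\ell-\overline\ell$ and $\ell h=y\overline\ell$. Hence
$$(\ell h)'=-\ell g. \tag{16}$$
From $\mu'=\mu-1/y$ we get $g'=1+\delta-\mu$ and $h'=y(2\mu-\delta)$. Jensen's inequality gives $\mu\ge1/(1+y)$, so $0<\delta\le\min\{1,\mu\}$. Therefore
$$g'+\frac{(h')^2}{4h}=1+\frac{\delta^2}{4\mu}\le\frac54 . \tag{17}$$

We use Mecke's formula [20]: the expectation of a sum over the Poisson points equals the integral, against the intensity, of the expectation with one point added. Together with the generator of $Y_t$, it gives
$$
\begin{aligned}
-\frac d{dt}\Big|_{t=1}\mathbb Ef(Y_t/t)
&=\mathbb E[Y\cdot\nabla f(Y)]-\iint\mathbb E[f(Y+yv)-f(Y)]\,\ell(y)\,dy\,\sigma(dv)\\
&=\iint\mathbb E[v\cdot\nabla f(Y+yv)]\,(y\ell-\overline\ell)(y)\,dy\,\sigma(dv)\\
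&=\mathbb E[V\cdot\nabla f(Y)],\qquad\text{where } V:=\sum_ig(y_i)v_i .
\end{aligned}
$$

Abbreviate $g_i=g(y_i)$, $h_i=h(y_i)$, and similarly for the derivatives. For $\varepsilon>0$ put
$$\Sigma:=\varepsilon\,\mathrm{Id}+\sum_ih_iv_iv_i^{\top},\qquad b:=\Sigma^{-1}V,\qquad\beta_i:=v_i\cdot b,\qquad\omega_i:=h_i\,v_i^\top\Sigma^{-1}v_i .$$
Then $0\le\omega_i\le1$ and $\sum_i\omega_i\le d$. Moreover,
$$V-\varepsilon b=\sum_ih_i\beta_iv_i,\qquad h_i\,\partial_{y_i}\beta_i=\omega_i(g_i'-h_i'\beta_i),\qquad \sum_ig_i\beta_i=b^\top\Sigma b\ge\sum_ih_i\beta_i^2 .$$
Apply Mecke's formula, integrate by parts in $y$ using (16), and apply the formula in reverse. We obtain
$$
\begin{aligned}
\mathbb E[(V-\varepsilon b)\cdot\nabla f(Y)]
&=\mathbb E\Big[f(Y)\sum_i\big(g_i\beta_i-\omega_ig_i'+\omega_ih_i'\beta_i\big)\Big]\\
&\ge\mathbb E\Big[f(Y)\sum_i\big(h_i\beta_i^2+\omega_ih_i'\beta_i-\omega_ig_i'\big)\Big]\\
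&\ge-\mathbb E\Big[f(Y)\sum_i\Big(\omega_ig_i'+\omega_i^2\frac{(h_i')^2}{4h_i}\Big)\Big]\\
&\ge-\frac{5d}4\,\mathbb Ef(Y),
\end{aligned}
$$
where the last step uses $\omega_i^2\le\omega_i$ and (17).

These operations are justified as follows. We have $|b|\le|V|/\varepsilon$, and $V$ has all moments. The functions $\ell g$, $\ell h$, $\ell hg'$ and $\ell hh'$ are integrable at $0$ and decay exponentially. Finally, $\ell h$ vanishes at $0$, so there are no boundary terms.

Since $V$ lies in the span of the $v_i$, we have $\varepsilon b\to0$ as $\varepsilon\downarrow0$, while $|\varepsilon b|\le|V|$. Dominated convergence proves (15).

*Step 2: approximation and tilting.* Approximate the Kolmogorov measure on both half-lines, as in the proof of Theorem 4(c), but keeping the shape equal to $2$. This shows that every law in $\mathcal C_1$ is a weak limit of shifted linear combinations of independent gamma variables. Property (15) is preserved by shifts and weak limits. Hence, if $R_n$ denotes the law of $A\boldsymbol\xi_n$, the measures $n^{-\nu}R_n$ decrease in $n$.

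Let $\Lambda_A$ be the cumulant generating function of $R_1$, and let $\theta$ be an interior point of its domain. Tilting $R_n$ by $e^{n(\theta\cdot x-\Lambda_A(\theta))}$ amounts to tilting the weights, which keeps them in $\mathcal C_1$. Applying the preceding conclusion to the tilted weights gives
$$\frac{dR_n}{dR_m}(x)\le\Big(\frac nm\Big)^\nu e^{-(n-m)(\theta\cdot x-\Lambda_A(\theta))}\qquad R_m\text{-almost everywhere}.$$
Optimize over a countable dense set of $\theta$. Since $D$ is convex with compact sublevel sets, convex duality gives
$$\sup_\theta\,(\theta\cdot x-\Lambda_A(\theta))=\inf\{D(\mathbf Q):A\mathbf Q=x\}.$$
Integration over $B$ yields (4). The choice $m=\nu/D(\boldsymbol\Omega)$ yields (5).

Finally, take exponential weights, $K=d$, $A$ the identity, and $B=[1,2]^d$. The gamma densities show that $\Pi[\boldsymbol\xi_m\in B]=O(m^d)$ as $m\downarrow0$. For $\nu<d$, the right-hand side of (4) would then tend to $0$, although its left-hand side is positive. $\blacksquare$
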